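# The large-substrate capacity limit of catalytic molecular receivers in three-dimensional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much capacity a molecular receiver can obtain from $N$ substrate molecules when the signalling molecule acts only as an enzyme. We assume an unbounded three-dimensional voxel medium, a receiver in one well-mixed voxel, Poisson emission at a rate between two positive constants, and no feedback. Capacity means the largest mutual information rate. We prove that the best receiver that binds at most $N$ signalling molecules, and never creates, destroys or alters them, falls short of the absorbing receiver by $(\kappa+o(1))N^{-1/3}$. We give a formula for the constant $\kappa>0$. The main obstacle is that a receiver can choose adaptively when to release molecules, which may later return as noise. We also show that the enzymatic reaction cycle of Awan and Chou attains the limit, including the constant, if its reactions are sufficiently fast and an external clock periodically inhibits its backward enzyme. No linearisation or Gaussian approximation is used.

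## I. Introduction

A receiver in diffusion-based molecular communication learns about the transmitted signal through chemical reactions, so the choice of reactions affects capacity. Awan and Chou [1] proposed the enzymatic reaction cycle (ERC)

$$K+Z\underset{\beta_2}{\overset{\beta_1}{\rightleftharpoons}}C_1\xrightarrow{k_1}K+Z_*,\qquad P+Z_*\underset{\alpha_2}{\overset{\alpha_1}{\rightleftharpoons}}C_2\xrightarrow{k_2}P+Z, \tag{1}$$

followed by an output module (OM) such as

$$Z_*\underset{k_-}{\overset{k_+}{\rightleftharpoons}}X. \tag{2}$$

Here $K$ is the signalling molecule and the count $n_X(t)$ is the output. Using a linearised Gaussian model and numerical calculations, they found that capacity increases with the total substrate $Z_T$. We ask how far any design can go with $Z_T=N$.

Two features of (1) set the limit. The molecule $K$ is never used up, and each substrate molecule holds at most one $K$. The receiver must therefore keep handing molecules back to the medium, and these may return and be mistaken for new ones. The substrate acts as storage, which lets the receiver choose when this happens. The linearisation in [1] omits this effect because it treats diffusion as unaffected by binding to $Z$.

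We determine the value of this storage for large $N$, for free three-dimensional diffusion and Poisson emission with rate in $[a,b]$, $a>0$. Every receiver with the two features loses at least $(\kappa-o(1))N^{-1/3}$ relative to the absorbing receiver. A fast, periodically gated version of (1)–(2) loses no more, to leading order.

The exponent has a simple explanation. Storage fills in a time of order $N$. Releasing everything at once produces a return flux of order $Nt^{-3/2}$, which masks the signal for a time of order $N^{2/3}$. The hard part is to show that no adaptive release rule and no input can do better, although the optimal input of the absorbing link is unknown and the interference has a heavy tail.

Section II reviews related work. Section III gives the model and the theorems. Section IV proves the upper bound and Section V analyses the gated ERC. Section VI evaluates the constant, and Section VII concludes.

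## II. Related work

For reaction-based receivers, [1] and [2] compare particular circuits in a Gaussian model. Capacities of ligand-receptor channels are studied in [3], [4], reversible adsorption is modelled in [5], and the effect of retroactivity on communication is examined in [6]. We optimise over all receivers with a given storage and account for every returning molecule.

For absorbing receivers, the closest result is due to Eckford [7], who showed that observing first arrivals is ideal. This gives an upper bound that does not depend on $N$. In our model we show that it is strict for every $N$ and find the gap to leading order. The absorbing link is a continuous-time version of the LTI-Poisson channel of [8], where capacity with finite memory is bounded by cutting time into blocks.

In concentration sensing, the perfect absorber [9] outperforms the perfect monitor [10] because it does not count molecules twice. The recent paper [11] interpolates between them by varying an uptake rate. Timed photolysis has been proposed to suppress interference [12]. These mechanisms remove molecules, whereas our receivers can only delay them.

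We borrow several tools. Lemma 2(a) applies the auxiliary-channel bound [13], and Lemma 2(b) is a form of the dark-current derivative of Guo, Shamai and Verdú [14]. The local modification in Lemma 3(c) is in the spirit of Aizenman and Grimmett [15]. The queue in Section IV-B is a version of Riesz's rising sun argument.

## III. Modelling and Analysis Framework

Logarithms are natural. Constants in $O(\cdot)$ may depend on the medium, the transmitter and a fixed accuracy $\epsilon$. Unless stated otherwise, they do not depend on the receiver, the input, $N$ or the horizon $T$.

### A. Propagation Medium and Transmitter

The voxels form the lattice $\mathbb Z^3$. Free molecules jump independently to each neighbour at rate $d$. The receiver occupies the origin and the transmitter occupies another voxel.

Molecules are emitted as a Poisson process of rate $u(t)\in[a,b]$, where $0<a<b$. Before time $0$ the rate is $a$, and molecules reaching the origin are discarded. An *input* $U$ on $[0,T]$ is a random choice among finitely many measurable functions $u$. There is no feedback.

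Let $f$ be the density of the time from emission to first arrival at the origin, and let $p=\int f$. Given $U=u$, the first arrivals form a Poisson process $A$ with intensity

$$\lambda^u(t)=pa+\int_0^t f(t-s)\,(u(s)-a)\,ds\in[pa,pb]. \tag{3}$$

Each exit from the origin starts an independent *excursion*. Its length has density $r$, with total mass $\rho\approx0.3405$, Pólya's return probability. With probability $1-\rho$ the molecule never returns, and the exit is *final*.

### B. Catalytic Receivers

A *catalytic receiver with $N$ sites* is any causal rule for binding and unbinding signalling molecules at the origin, with at most $N$ bound at once. The rule may be random and time-varying. Free molecules leave at rate $6d$. No signalling molecule is created, destroyed or altered.

The voxel is well mixed and molecules are indistinguishable. Thus the history of the voxel up to time $t$ is a function of the entry times up to $t$ and of independent randomness. The output $Y_{\rm out}$ is any function of this history. The stochastic mass-action system (1)–(2) with $Z_T=N$ is an example.

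The capacity of a receiver is $\limsup_{T\to\infty}T^{-1}\sup_U I(U;Y_{\rm out})$. Let $\mathcal C_N$ be its supremum over catalytic receivers with $N$ sites. Let $M(t)$ count the signalling molecules at the origin, bound or free.

**Lemma 1.**

(a) We have $f(t)=O((1+t)^{-3/2})$ and $f'(t)=O((1+t)^{-5/2})$. The density $r$ is nonincreasing, and $r(t)\sim r_0t^{-3/2}$ with $r_0=6d(1-\rho)^2(4\pi d)^{-3/2}$.

(b) The expected number of exits in $[0,T]$ is $O(T)$. So is the expected time integral of the number of free molecules at the origin.

(c) Uniformly in $t$, $EM(t)$ and the mean entry and exit rates are $O(N+1)$.

Lemmas 1–3 are proved in the Appendix.

### C. The Absorbing Link

Call $U\to Y$ a *Poisson channel* if, given $U$, $Y$ is a Poisson process on a bounded set with intensity $\lambda=\lambda^U+\nu$. Here $\lambda^U$ may be any function with values in $[pa,pb]$, and the *dark current* $\nu\ge0$ is bounded and deterministic. Put $\gamma=\log(b/a)$. Write $\|Y-Y'\|$ for the number of points in which two configurations differ.

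**Lemma 2.**

(a) For a Poisson channel and any jointly distributed finite configuration $Y'$,
$$I(U;Y')\ge I(U;Y)-\gamma E\|Y-Y'\|.$$
In particular, the mutual informations of two Poisson channels with the same input differ by at most $\gamma E\int|\lambda-\lambda'|$.

(b) For dark current $\theta\nu$, put $\hat\lambda(t)=E[\lambda(t)\mid Y]$. Then
$$\frac{d}{d\theta}I(U;Y)=-\int\nu\,E\log\frac{\hat\lambda}{\lambda}\,dt,\qquad \frac{E(\lambda-\hat\lambda)^2}{2(pb+\theta\nu)^2}\le E\log\frac{\hat\lambda}{\lambda}\le\frac{E(\lambda-\hat\lambda)^2}{2(pa)^2}.$$

Let $\mathcal I_T(\nu)=\sup_U I(U;Y)$ for the channel (3) on $[0,T]$ with dark current $\nu$. It is nonincreasing in $\nu$, since a decoder can add noise. For constant $\nu$ define

$$\mathcal C(\nu)=\lim_{T\to\infty}\mathcal I_T(\nu)/T,\qquad \Delta(\nu)=\mathcal C(0)-\mathcal C(\nu).$$

Thus $\mathcal C(0)$ is the capacity of the absorbing receiver. Any receiver can be simulated from $A$, so $I(U;Y_{\rm out})\le I(U;A)$, as in [7]. The least mean emission rate of capacity-achieving inputs is

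$$\bar u=\lim_{\delta\downarrow0}\liminf_{T\to\infty}\ \inf\Big\{\frac1T E\!\int_0^T\! U:\ I(U;A)\ge(\mathcal C(0)-\delta)T\Big\}\in[a,b].$$

**Lemma 3.**

(a) The limit $\mathcal C(\nu)$ exists. For a step function $\nu$ with $n$ pieces,
$$\mathcal I_T(\nu)=\int_0^T\mathcal C(\nu(t))\,dt+O(\sqrt{nT}).$$

(b) $\mathcal C(0)>0$.

(c) There are $c_1,\ell_0>0$ with the following property. If $[0,T]$ consists of blocks of length $L\ge\ell_0$ and $\nu$ is constant on each, then
$$\mathcal I_T(\nu)\le\mathcal I_T(0)-c_1\int_0^T\min(\nu,1)\,dt.$$

(d) For every $\epsilon>0$ and $S\ge1$, some input on $[0,S]$ has mean emission rate at most $\bar u+\epsilon$ and satisfies $I(U;A)\ge S\mathcal C(0)-O(\sqrt S)$.

It follows that $\Delta$ is nondecreasing and Lipschitz, with $c_1\min(\nu,1)\le\Delta(\nu)\le\min(\gamma\nu,\mathcal C(0))$. Hence

$$\Gamma:=\int_0^\infty\Delta(s^{-3/2})\,ds=\int_0^\infty y^{-2/3}\,d\Delta(y)\in(0,\infty). \tag{4}$$

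### D. Capacity of Catalytic Links

Define

$$\kappa=p\bar u\Big(\frac{r_0}{1-\rho}\Big)^{2/3}\Gamma=p\bar u\,\frac{(6d(1-\rho))^{2/3}}{4\pi d}\,\Gamma. \tag{5}$$

**Theorem 1.** In the model above, as $N\to\infty$,
$$\mathcal C_N=\mathcal C(0)-(\kappa+o(1))N^{-1/3}.$$

Since $\mathcal C_N$ is nondecreasing, it follows that $\mathcal C_N<\mathcal C(0)$ for every $N$.

**Theorem 2.** In the same model, fix the total amount $P_T\ge1$ of backward enzyme. For each large $N$ there are finite rate constants for (1)–(2), with $Z_T=N$ and $\alpha_1$ periodically switched to zero, such that the capacity from the output trajectory $n_X$ is $\mathcal C(0)-(\kappa+o(1))N^{-1/3}$.

Section IV proves the upper bound in both theorems, and Section V proves the lower bound.

## IV. Upper Bound for Catalytic Links

### A. Replacing the Receiver by a Dark Current

Let $T=JL$ with $L\ge2$, and cut $[0,T]$ into $J$ blocks. Let $m_k$ be the number of exits in block $k$. Let $\mu$ be the random step function whose value on block $j$ is

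$$\mu_j=\sum_{k<j}m_k\,r((j-k+1)L).$$

**Proposition 4.** For every receiver and input,
$$I(U;Y_{\rm out})\le E\,\mathcal I_T(\mu)+O(JL^{1/4}\log L).$$

Inside the expectation, each realisation of $\mu$ is treated as deterministic. Simply cutting the interference between blocks would cost $O(J\sqrt L)$, which is as large as the loss we must detect.

*Proof.* **Step 1: hidden returns.** After an exit in block $k$, the return density is at least $r((j-k+1)L)$ throughout each block $j>k$. We can therefore generate the return as follows. With probability $Lr((j-k+1)L)$, declare it *hidden in block $j$* and place it uniformly in that block. Otherwise draw it from the remaining part of its law.

Let $\omega$ contain the receiver's randomness and the independent variables used for these choices, but not the uniform positions. Let $n_j$ count the hidden returns in block $j$. Let $Y_j$ be their unlabelled union with the first arrivals in that block.

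The history through block $j$ is a function of $(\omega,Y_1,\dots,Y_j)$, and $n_j$ is a function of $(\omega,Y_{<j})$. Given $(U,\omega,Y_{<j})$, the configuration $Y_j$ is Poisson with intensity $\lambda^U$, plus $n_j$ independent uniform points.

The difference $n_j-L\mu_j$ is a martingale sum over exits, so its second moment is at most $LE\mu_j$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\sum_jEn_j=\sum_jLE\mu_j=O(J\sqrt L),\qquad \sum_jE|n_j-L\mu_j|=O(JL^{1/4}). \tag{6}$$

**Step 2: a short description of the interference.** The *signature* of $u$ on block $k$ lists the integer parts of $\int_{kL-z}^{kL}u$ for $z=L$ and for all fourth powers $z=i^4<L$. Let $\sigma$ collect the signatures of $U$ on all blocks. Then $H(\sigma)=O(JL^{1/4}\log L)$.

If $u$ and $u'$ have the same signature on block $k$, then $D(z)=\int_{kL-z}^{kL}(u-u')$ satisfies $|D(L)|\le1$ and $D(z)=O((1+z)^{3/4})$. Integration by parts bounds the difference in their effects after that block:

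$$\int_0^\infty\Big|\int_0^Lf(w+z)D'(z)\,dz\Big|dw\le1+\int_0^L|D(z)|\int_z^\infty|f'|\,dz=O(L^{1/4}).$$

Fix a representative function for each value of $\sigma$. The *frozen* intensity on block $j$ is (3), computed with $u$ on block $j$ and the representative on earlier blocks. For every $u$ with signature $\sigma$, the frozen and true intensities differ by $O(JL^{1/4})$ in $L^1[0,T]$.

Let $c_j(\sigma,\nu)$ be the supremum of the information in frozen block $j$, with dark current $\nu$, over inputs with the prescribed signature. The frozen channel is a product channel. Concatenating independent block inputs and applying Lemma 2(a) gives, for every $\sigma$ and every step function $\nu=(\nu_j)$,

$$\sum_jc_j(\sigma,\nu_j)\le\mathcal I_T(\nu)+O(JL^{1/4}). \tag{7}$$

**Step 3: making the noise Poisson.** Compare a block containing $n$ uniform noise points with one containing $n'\sim\mathrm{Poisson}(n)$ such points. The former can be simulated from the latter if we are told $n'$ and which $(n'-n)^+$ noise points to delete. Naming a point costs at most $\log(e+\text{number of points})$. By Cauchy–Schwarz and the concavity of $\log^2(e+x)$, this side information has conditional entropy at most

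$$\log(e(n+1))+\sqrt n\,\log(e+pbL+n)=O\big((1+\sqrt n)\log L+n/\sqrt L\big).$$

By (6), the expected sum of these costs at $n=n_j$ is $O(JL^{1/4}\log L)$.

**Step 4: the chain rule.** Since $\omega$ is independent of $U$,

$$\begin{aligned}I(U;Y_{\rm out})&\le H(\sigma)+\sum_jI(U;Y_j\mid Y_{<j},\omega,\sigma)\\&\le E\sum_jc_j(\sigma,n_j/L)+O(JL^{1/4}\log L).\end{aligned}$$

The second line applies Step 3 and then Lemma 2(a) under each conditioning. Now apply (7) to each realisation. Finally, replace $n_j/L$ by $\mu_j$ using Lemma 2(a) and (6). ∎

### B. The Least Loss from Released Molecules

Fix a small $\epsilon>0$ and put

$$L=\lceil N^{1/2}\rceil,\qquad S=L\lceil N^{1/4}\rceil,\qquad N_*=\Big\lceil\frac{(1+\epsilon)N}{1-\rho}\Big\rceil. \tag{8}$$

In this subsection $o(1)$ refers to $T\to\infty$ followed by $N\to\infty$, uniformly over receivers and inputs. The error in Proposition 4 is $O(TN^{-3/8}\log N)=o(1)TN^{-1/3}$. We need only consider inputs with

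$$I(U;Y_{\rm out})\ge T\big(\mathcal C(0)-O(N^{-1/3})\big), \tag{9}$$

since otherwise the desired bound already holds.

**Step 1: frames.** Cut time into *frames* of length $S$, each made of blocks of length $L$. Let $e_i$ count the free molecules at the origin and the finite excursions in progress at the start of frame $i$. Call an exit *late* if it occurs in the last $N^{0.7}$ time units of a frame.

Under a uniformly random shift of the grid, Lemma 1 gives $E\sum e_i=O(T/\sqrt S)$. The expected number of late exits is $O(TN^{0.7}/S)$. Fix a shift for which both are $o(1)T$.

Pad both ends with $u=a$ to obtain whole frames, which changes $T$ by at most $2S$. Arrivals in the left padding are discarded. This does not affect the proof of Proposition 4.

**Step 2: most exits occur in bursts.** Proposition 4, Lemma 3(a),(c) and (9) imply

$$L\sum_jE\min(\mu_j,1)=O(TN^{-1/3}). \tag{10}$$

Put $r_1=(1-\epsilon)r_0$. For large $N$ we have $r(s)\ge r_1s^{-3/2}$ whenever $s\ge L$. Choose $i_0$ with $((i_0-1)/(i_0+1))^{3/2}\ge1-\epsilon$, and put $h=i_0^{3/2}/(\epsilon r_1)$.

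Call block $k$ *heavy* if $m_k\ge hL^{3/2}$. Any other block $k<J$ satisfies $m_k=O(L^{3/2})\min(\mu_{k+1},1)$. By (10), the expected number of exits outside heavy blocks is $O(TN^{-1/12}+L^{3/2})=o(1)T$.

**Step 3: storage limits the size of a burst.** Let $F_i$ and $G_i$ count the first arrivals and the final exits in frame $i$. Final exits belong to distinct molecules, so $G_i\le N+F_i+e_i$.

Draw excursion lengths from an i.i.d. sequence, in order of exit. Let $G_i'\sim\mathrm{Bin}(N_*,1-\rho)$ count the infinite lengths among the next $N_*$ terms at the start of frame $i$. The first $N_*$ exits of the frame (all of them, if there are fewer) include exactly $\min(G_i,G_i')$ final exits, and

$$G_i-\min(G_i,G_i')\le e_i+(N+F_i-G_i')^+.$$

The variable $N+F_i-G_i'$ has mean at most $-\epsilon N/2$ and variance $O(S^2)$. The inequality $E\xi^+\le\mathrm{Var}(\xi)/(4|E\xi|)$, valid when $E\xi<0$, bounds its expected positive part by $O(S^2/N)=o(S)$.

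Every molecule that has arrived has made its final exit by time $T$, unless it is then at the origin or on a finite excursion. By Lemma 1(a),(c), the expected number of exceptions is $O(N\sqrt T)$. By (9) and the definition of $\bar u$, the expected number of first arrivals is at least $(p\bar u-o(1))T$. Therefore $E\sum_i\min(G_i,G_i')\ge(p\bar u-o(1))T$.

*Retain* an exit if it is among the first $N_*$ of its frame, is not late, and lies in a heavy block. Each exit is final with probability $1-\rho$, independently of the past. Wald's identity for the first $N_*$ exits of each frame, followed by Steps 1 and 2, gives

$$E[\text{number retained}]\ge\Big(\frac{p\bar u}{1-\rho}-o(1)\Big)T. \tag{11}$$

**Step 4: no release pattern beats a single burst.** Fix a level $y\in[\epsilon,1/\epsilon]$ and put

$$\tau=\frac1L\Big(\frac{(1-\epsilon)r_1N_*}{y}\Big)^{2/3},\qquad v=N_*/\tau.$$

Consider a frame with $m'\le N_*$ retained exits. Feed each into a fluid queue at the end of its block, and serve up to $v$ units per block. Call a block *busy* if the queue is nonempty when it starts. There are at least $m'/v$ busy blocks.

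For a busy block $j$, let $k=j-i$ be the last earlier block at whose end the queue was empty before the new exits were added. Block $k$ contains a retained exit, so it is heavy. Blocks $k,\dots,j-1$ contain more than $(i-1)v$ retained exits, so $i-1<\tau$. Since $(\tau+2)L=O(N^{2/3})$ and retained exits are not late, block $j$ lies in the same frame.

If $i<i_0$, then $\mu_j\ge hr_1i_0^{-3/2}\ge y$. If $i\ge i_0$, then

$$\mu_j\ge\frac{(i-1)v\,r_1}{((i+1)L)^{3/2}}=\frac{y}{1-\epsilon}\,\frac{(i-1)\sqrt\tau}{(i+1)^{3/2}}\ge y.$$

Thus $\mu\ge y$ for a time at least $Lm'/v$ within the frame. Summing over frames and using (11),

$$E\,|\{t:\mu(t)\ge y\}|\ge(1-c_2\epsilon-o(1))\,p\bar u\Big(\frac{r_0}{1-\rho}\Big)^{2/3}y^{-2/3}\,TN^{-1/3}, \tag{12}$$

where $c_2$ is an absolute constant.

**Step 5: conclusion.** Let $\mu'=\mu\mathbf 1\{\mu\ge\epsilon\}$. By (10), its expected number of pieces is $O(1+TN^{-1/3}/L)$. Lemma 3(a) and Jensen's inequality give

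$$E\mathcal I_T(\mu)\le E\mathcal I_T(\mu')\le T\mathcal C(0)-E\int_0^T\Delta(\mu')\,dt+O(TN^{-5/12}+\sqrt T).$$

Moreover, $\int\Delta(\mu')\,dt\ge\int_\epsilon^{1/\epsilon}|\{\mu\ge y\}|\,d\Delta(y)$. Insert (12), apply Proposition 4, and let $\epsilon\downarrow0$ after the other limits. By (4) and (5),

$$\liminf_{N\to\infty}N^{1/3}(\mathcal C(0)-\mathcal C_N)\ge\kappa.\qquad∎$$

## V. The Gated ERC-OM Link

### A. The Gated Cycle

Keep $L$ and $S$ from (8), and set

$$n=\Big\lfloor\frac{(1-\epsilon)N}{p(\bar u+\epsilon)S}\Big\rfloor,\qquad \Theta=2L+nS.$$

Each period of length $\Theta$ has an *off phase* $[0,L)$ and an *on phase* $[L,\Theta)$. The decoder *listens* during $[2L,\Theta)$. All substrate starts as $Z$. For a large parameter $\eta$, choose

$$k_1=\eta,\quad \beta_1=k_-=\eta^2,\quad k_+=P_T\eta^2,\quad k_2=\eta^3,\quad \alpha_2=\beta_2=1.$$

Set $\alpha_1=\eta^2$ in the on phase and $\alpha_1=0$ in the off phase.

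In the on phase, substrate is recycled so quickly that $K$ stays trapped. In the off phase, $Z$ runs out and the trapped molecules are freed. The next lemma makes this precise. Write $\bar M=\min(M,N)$, and use species names for their counts.

**Lemma 5.** Fix $N$, $P_T$ and $\Theta$. As $\eta\to\infty$, uniformly over periods,

$$E\int_{\rm off}C_1\,dt\to0,\qquad E\int_{\rm on}(\bar M-C_1)\,dt\to0.$$

For each $t\in[2L,\Theta]$, the value $\bar M(t)$ can be estimated from $n_X$ with error probability tending to zero.

*Proof.* Constants here may depend on $N$, $P_T$ and $\Theta$. Write $\#k$ for the number of firings of the reaction with constant $k$.

In an off phase $\#k_1\le N$, so $E\int_{\rm off}C_1\le N/\eta$.

On any subinterval of an on phase, $E\#k_1=O(\eta)$ and $E(\#\alpha_2+\#\beta_2)=O(1)$. The counts $C_1$, $Z_*+n_X$ and $Z_*+n_X+C_2$ stay in $[0,N]$. Hence each of $\#\beta_1$, $\#\alpha_1$ and $\#k_2$ differs from $\#k_1$ by $O(1)$ in mean absolute value. Dividing by the rate constants gives

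$$E\int_{\rm on}(M-C_1)Z=O(\eta^{-1}),\quad E\int_{\rm on}Z_*(P_T-C_2)=O(\eta^{-1}),\quad E\int_{\rm on}C_2=O(\eta^{-2}).$$

Thus $E\int_{\rm on}Z_*=O(\eta^{-1})$. Since $\#k_-\le\#k_++N$, also $E\int_{\rm on}n_X=O(\eta^{-1})$. Conservation of substrate gives

$$0\le\bar M-C_1\le(M-C_1)Z+Z_*+C_2+n_X,$$

so $E\int_{\rm on}(\bar M-C_1)=O(\eta^{-1})$.

Now count firings in $B=[t-\eta^{-1/4},t]$. The decoder sees $\#k_+$, the number of upward jumps of $n_X$. The compensators of $\#k_+$ and $\#\alpha_1$ differ by $\eta^2\int_BZ_*C_2$, which has mean $O(1)$. Each of $\#k_+$, $\#\alpha_1$ and $\#k_1$ is within $O(\sqrt\eta)$ of its compensator in root mean square. Therefore

$$E\Big|\#k_+-\eta\int_B\bar M\Big|=O(\sqrt\eta).$$

By Lemma 1(c), $\bar M$ jumps in $B$ with probability $O(\eta^{-1/4})$. Rounding $\eta^{-3/4}\#k_+$ therefore recovers $\bar M(t)$ with probability $1-O(\eta^{-1/4})$. ∎

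### B. Comparison with a Poisson Channel

Let $q_s(x)$ be the probability that a free walk from $x$ is at the origin at time $s$. For a walk from the origin, consider the first time at or after $L$ when it is there. On the listening interval, this time has the nonincreasing density

$$g(t)=\int_0^L6d\,q_s(0)\,r(t-s)\,ds\le\frac{r(t-L)}{1-\rho}, \tag{13}$$

because the expected total number of exits is $1/(1-\rho)$.

**The input.** Use i.i.d. inputs $U_1,U_2,\dots$ in successive periods. Within a period, set $u=a$ until time $2L$, and then use $n$ independent frames of length $S$. In the first frame, use an input within one nat of optimal for dark current $Ng$. In the others, use the input from Lemma 3(d).

Let $Y$ be the output, on the listening interval, of the one-period channel (3) with dark current $Ng$. Cutting it into frames costs $O(n\sqrt S)=O(N^{5/8})$, as in Appendix C. Removing the dark current after the first frame costs $O(N/\sqrt S)=O(N^{5/8})$ by Lemma 2(a). On the first frame, bound the right side of (13) by its value at the left end of each block of length $L$, and apply Lemma 3(a). This gives

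$$\begin{aligned}I(U_1;Y)&\ge\Theta\mathcal C(0)-\int_0^\infty\Delta\Big(\frac{Nr(t)}{1-\rho}\Big)dt-O(N^{5/8})\\&=\Theta\mathcal C(0)-\Big(\frac{\kappa}{p\bar u}+o(1)\Big)N^{2/3}.\end{aligned} \tag{14}$$

The last step is dominated convergence after substituting $t=N^{2/3}s$.

**The released molecules.** At the start of a period, designate $\bar M$ molecules at the origin as its *batch*. Give every molecule that has already arrived an independent free walk from its current position. It follows this walk until it is first at the origin during the on phase, unless the walk tries to jump while the molecule is bound.

Call such an attempted jump a *fault*. Also call an exit during the on phase with $M\le N$ a fault. By Lemma 5, we can take $\eta$ so large that the expected number of faults per period is at most $1/N$.

Add $N-\bar M$ independent dummy walks from the origin to those of the batch. These $N$ walks are independent of the input and the first arrivals. Each contributes at most one point to the listening interval, with density $g$.

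Define the following counts for a period:

- $Q$ counts those of the $N$ walks that visit the origin at or after time $L$.
- $F$ counts the first arrivals in the on phase.
- $V$ counts the distinct molecules present at the origin during the on phase.
- $W$ counts the *intruders*: those among these $V$ that arrived before the on phase and are not fault-free batch members.

Then $V\le F+Q+W$. Call the period *clean* if $V\le N$ and there is no fault. In a clean period, no molecule exits during the on phase.

From any starting point, a free walk visits the origin after time $L$ with probability $\int_L^\infty q_s(x)\,ds\big/\int_0^\infty q_s(0)\,ds=O(L^{-1/2})$. Thus $Q$ is binomial with mean $o(N)$. Given the input, $F$ is Poisson with mean at most $p\int_0^\Theta u+O(\sqrt N)$. Hoeffding's inequality over the frames, together with Chernoff bounds, gives

$$E\big[(F+Q)\mathbf 1\{F+Q>(1-\epsilon/2)N\}\big]=o(1).$$

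Outside this event, $V>N$ forces $W>\epsilon N/2$ and hence $V\le(1+2/\epsilon)W$. Consequently

$$E[(V+N)\mathbf 1\{\text{not clean}\}]=O(1+EW). \tag{15}$$

An intruder that has suffered no fault in the current period is of one of three kinds:

1. It first arrived in the current off phase. The expected number is $O(L)$.
2. It was on a finite excursion throughout the preceding on phase. By Lemma 1(a),(b), the expected number over $m$ periods is $O(m\sqrt N)$.
3. It was present in the preceding on phase. That period was then not clean, since otherwise the molecule would be in the batch. Its new walk must also visit the origin after time $L$.

Using (15) for the third kind, we obtain

$$\sum_{i\le m}EW_i\le O(m\sqrt N)+O(L^{-1/2})\sum_{i\le m}EW_i.$$

The sums are finite. For large $N$, both $EW$ and (15) are therefore $O(\sqrt N)$ on average over periods.

### C. Computation of Capacity

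Divide each listening interval into bins of width $1/N$. By Lemma 5, we may increase $\eta$ until the decoder recovers $\bar M$ at all bin endpoints of a period with probability at least $1-1/N$. The last endpoint gives the size of the next batch. All estimates are clipped to $[0,N]$.

The decoder uses the increments of its estimates as bin counts, or zero counts if any increment is negative. It adds the points of its simulated dummy walks and places every point uniformly in its bin. Call the result $Y_i'$ in period $i$.

Let $Y_i^\circ$ consist of the first arrivals in the listening interval and the points of the $N$ walks. In a clean period with correct estimates, the bin counts of $Y_i'$ and $Y_i^\circ$ differ in total by at most $W$. In every case they differ by at most $V+3N$. The expected difference is thus $O(\sqrt N)$ on average over periods.

We can couple $Y_i^\circ$ to a copy of $Y$ at expected distance $O(\sqrt N)$. Indeed, inputs from earlier periods contribute $O(\sqrt N)$ extra arrivals. The binomial number of walk points differs from an independent Poisson number of equal mean by at most $\sqrt{2N}$ in expectation, and the same i.i.d. positions can be used for both.

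Finally, spreading the points of $Y$ uniformly within bins averages its intensity over each bin. That intensity has total variation $O(N)$, so the change is $O(1)$ in $L^1$. Lemma 2(a) and the independence of the $U_i$ now give

$$I(U_1,\dots,U_m;n_X)\ge\sum_{i\le m}I(U_i;Y_i')\ge m\big(I(U_1;Y)-O(\sqrt N)\big).$$

Divide by $m\Theta$ and use (14). The capacity is at least

$$\mathcal C(0)-\Big(\frac{\bar u+\epsilon}{(1-\epsilon)\bar u}\,\kappa+o(1)\Big)N^{-1/3}.$$

Letting $\epsilon$ decrease sufficiently slowly with $N$ completes the proofs of Theorems 1 and 2. ∎

**Discussions.** (1) The upper bound allows clocks, unlimited computation and arbitrarily fast reactions. The construction needs a clock shared with the transmitter, and we have not optimised its rate constants. We do not know whether a time-invariant ERC can attain (5). (2) The paper [1] uses a finite box with escape and a power-constrained Gaussian input. Our theorems do not cover that setting. In particular, the exponent $1/3$ comes from the return tail of the unbounded medium.

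## VI. Numerical evaluation

The constant has a closed form for weak modulation.

**Proposition 6.** For fixed $a$, as $b\downarrow a$,

$$\frac{\kappa}{\mathcal C(0)}\to\frac{(6(1-\rho))^{2/3}}{3\sqrt3}\Big(\frac{pa}{d}\Big)^{1/3}\approx0.481\Big(\frac{pa}{d}\Big)^{1/3}.$$

*Proof.* Put $\delta=p(b-a)$. Bounding the information by the divergence from a Poisson process at the midpoint intensity gives $\mathcal C(\nu)\le\delta^2/(8(pa+\nu))$.

For a lower bound, use independent equiprobable levels $a,b$ on slots of length $\ell$. Given the earlier levels, a slot count is Poisson with one of two means. Both are $(pa+\nu)\ell+O(\delta\ell)$, and they differ by $x=\delta(\ell-O(\sqrt\ell))$. The information per slot is therefore at least $(1+o(1))x^2/(8(pa+\nu)\ell)$. Letting $\delta\to0$ and then $\ell\to\infty$ shows that $\mathcal C(\nu)\sim\delta^2/(8(pa+\nu))$.

Hence $\Delta(\nu)/\mathcal C(0)\to\nu/(pa+\nu)$. Lemma 2(b) gives $\Delta(\nu)\le\nu\delta^2/(8(pa)^2)$, so dominated convergence applies:

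$$\frac{\Gamma}{\mathcal C(0)}\to\int_0^\infty\frac{ds}{1+pa\,s^{3/2}}=\frac{4\pi}{3\sqrt3}(pa)^{-2/3}.$$

Substitute this and $\bar u\to a$ in (5). ∎

As an illustration, take $d=9\,\mathrm s^{-1}$, $a=10\,\mathrm s^{-1}$ and displacement $(2,1,1)$, following [1]. In the unbounded lattice $p\approx0.126$, so the leading term of the relative loss is about $0.25N^{-1/3}$. This is $3.2\%$ at $N=500$ and $1.5\%$ at $N=5000$. These are values of the leading term only, and are not proved bounds at those $N$.

## VII. Conclusions

In the free three-dimensional model, a catalytic receiver with $N$ sites loses at least $(\kappa-o(1))N^{-1/3}$ of capacity relative to the absorbing receiver. Asymptotically, halving the smallest possible loss takes eight times as much substrate. The reactions of Awan and Chou already attain this limit when they are fast and their backward enzyme is gated, so no other catalytic design can improve on its exponent or its constant.

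## Appendix: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

(a) We use the standard estimates $q_t(x)\le q_t(0)\sim(4\pi dt)^{-3/2}$ [16]. Let $-\mathcal L$ generate the walk killed at the origin. It is self-adjoint, with $0\le\mathcal L\le12d$. Let $\phi$ be the indicator of the transmitter voxel and $\psi$ that of the six neighbours of the origin. Then

$$f(t)=d\langle\phi,e^{-t\mathcal L}\psi\rangle,\qquad r(t)=\tfrac d6\langle\psi,e^{-t\mathcal L}\psi\rangle.$$

In particular, $r$ is nonincreasing. Comparison with the free walk shows that $e^{-t\mathcal L}\phi$ and $e^{-t\mathcal L}\psi$ have $\ell^2$ norm $O((1+t)^{-3/4})$. Also $\|\mathcal Le^{-t\mathcal L}\|=O((1+t)^{-1})$. Splitting $e^{-t\mathcal L}$ into three equal factors gives the bounds on $f$ and $f'$.

Let $\hat q$ and $\hat r$ be the Laplace transforms of $q_t(0)$ and $r$. Renewal gives $1/\hat q(z)=z+6d(1-\hat r(z))$. As $z\downarrow0$,

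$$\hat q(0)-\hat q(z)\sim2(4\pi d)^{-3/2}\sqrt{\pi z},\qquad\text{so}\qquad \frac{\rho-\hat r(z)}{z}\sim2r_0\sqrt{\pi/z}.$$

By the Tauberian theorem [17, XIII.5], a monotone function whose transform is asymptotic to $c\sqrt{\pi/z}$ is asymptotic to $ct^{-1/2}$. Thus $\int_t^\infty r\sim2r_0t^{-1/2}$. Since $r$ is monotone, $r(t)\sim r_0t^{-3/2}$.

(b) The expected number of final exits is $1-\rho$ times the expected number of exits, and it is at most $pbT$. Free molecules exit at rate $6d$, which gives the second claim.

(c) Let $m^*=\sup_{t\le T}EM(t)$, which is finite. The mean exit rate is at most $6dm^*$, so the mean entry rate is at most $pb+6d\rho m^*$. The mean exit rate is also at least $6d(EM-N)$. Since $M(0)=0$, it follows that $m^*\le N+pb/(6d)+\rho m^*$. ∎

### B. Proof of Lemma 2

The posterior is $\pi(u\mid y)\propto\Pr(U=u)\,e^{-\int\lambda}\prod_{t\in y}\lambda(t)$. Adding a point at $t$ multiplies it by $\lambda(t)/\hat\lambda(t)\in[e^{-\gamma},e^\gamma]$. Hence

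$$H(U\mid Y')\le-E\log\pi(U\mid Y')\le H(U\mid Y)+\gamma E\|Y-Y'\|.$$

Two Poisson processes can be coupled at expected distance $\int|\lambda-\lambda'|$. This proves (a).

For (b), differentiate $H(U\mid Y)=-E_\theta\log\pi_\theta(U\mid Y)$. This is justified because $\log\pi_\theta$ and its derivative grow at most linearly in the number of points. The variation of $\pi_\theta$ contributes zero, since $\sum_u\partial_\theta\pi_\theta=0$. The variation of the law adds points at rate $\nu(t)$ and contributes $\int\nu\,E\log(\hat\lambda/\lambda)$. The two inequalities follow from Taylor's theorem for $\log\lambda$ about $\hat\lambda$. ∎

### C. Proof of Lemma 3

To *cut* an interval of length $\ell$, delete from (3) the effect of the input inside it on times outside it, and conversely. The intensity changes in $L^1$ by at most $2(b-a)\int_0^\ell\int_s^\infty f=O(\sqrt\ell)$. By Lemma 2(a), mutual information changes by $O(\sqrt\ell)$, uniformly in the dark current.

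(a) Cutting all intervals of a partition produces a product channel, whose optimal information is the sum over the intervals. For constant $\nu$, use intervals of length $\ell$. Both the upper and lower limits of $\mathcal I_T(\nu)/T$ are then within $O(\ell^{-1/2})$ of $\mathcal I_\ell(\nu)/\ell$. So the limit exists and $\mathcal I_\ell(\nu)=\ell\mathcal C(\nu)+O(\sqrt\ell)$. For a step function, cut its pieces and use $\sum\sqrt{\ell_i}\le\sqrt{nT}$.

(b) Use independent equiprobable levels $a,b$ on unit slots. Given the earlier levels, the slot count is Poisson with one of two means in $[pa,pb]$, separated by a fixed positive amount. Each slot therefore contributes information bounded away from zero.

(c) By Lemma 2(a) and part (b), we can choose $\nu_0\in(0,1]$ with $\mathcal C(\nu_0)>0$. By monotonicity, it suffices to treat $\nu\le\nu_0$. Put $\Phi(\theta)=\mathcal I_T(\theta\nu)$ for $0\le\theta\le1$. Suppose that $U$ is within one nat of optimal at $\theta$.

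Take any interval $B$ of length $\ell$. Cut it, and replace the input on $B$ by an independent, nearly optimal one. Comparison with $\Phi(\theta)$ gives

$$I(U;Y_{B^c})+\ell\mathcal C(\nu_0)-O(\sqrt\ell)\le\Phi(\theta).$$

Hence $I(U;Y_B\mid Y_{B^c})\ge1$ when $\ell$ equals a sufficiently large constant $\ell_0$.

Let $\tilde\lambda$ be the posterior mean $\hat\lambda$ evaluated at the observed $Y_{B^c}$ and an empty $Y_B$. Bounding conditional information by the divergence from a Poisson process of intensity $\tilde\lambda$ gives

$$1\le E\int_B\Big(\lambda\log\frac{\lambda}{\tilde\lambda}-\lambda+\tilde\lambda\Big)\le\frac1{pa}E\int_B(\lambda-\tilde\lambda)^2.$$

Given $(U,Y_{B^c})$, the configuration $Y_B$ is empty with probability at least $e^{-(pb+1)\ell_0}$, and then $\hat\lambda=\tilde\lambda$. Therefore

$$E\int_B(\lambda-\hat\lambda)^2\ge pa\,e^{-(pb+1)\ell_0}.$$

Each block contains at least $L/(2\ell_0)$ disjoint intervals of length $\ell_0$. Lemma 2(b) now gives $\frac{d}{d\theta}I(U;Y)\le-c\int\nu$, for a constant $c>0$, whenever $U$ is within one nat of optimal.

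The function $\Phi$ and all the functions $\theta\mapsto I(U;Y)$ share a Lipschitz constant. So there is $w>0$ such that an input within half a nat of optimal at $\theta$ stays within one nat on $[\theta-w,\theta]\cap[0,1]$. Taking inputs that approach the supremum at $\theta$ gives $\Phi(\theta-w')\ge\Phi(\theta)+cw'\int\nu$ for $0\le w'\le\min(w,\theta)$. Iterating yields $\Phi(0)\ge\Phi(1)+c\int\nu$.

(d) By the definition of $\bar u$, there are arbitrarily long inputs with information rate at least $\mathcal C(0)-1/S$ and mean emission rate at most $\bar u+\epsilon/2$. Pad one with $u=a$ and cut it into intervals of length $S$. The average information of the pieces is at least $S\mathcal C(0)-O(\sqrt S)$. Mutual information is concave in the input law, so a uniformly chosen piece is the required input. ∎
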